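# Learning to Incentivize from Others' Reports: Tight Regret Bounds for Leave-One-Out Output Agreement

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester who pays crowd workers for agreeing with each other can learn the right bonus from their reported costs of effort. To discourage manipulation, Liu and Chen (2016) compute each worker's bonus from the other workers' cost reports only, and they state a regret bound of $O(T^{2/3}\log T)$. We determine what such *leave-one-out* mechanisms can achieve. For every number of workers $N\ge2$, in the worst case over model parameters and strictly concave cost distributions, the optimal regret is $\Theta(T^{3/4})$, even when all costs are reported truthfully. It is $\Theta(T^{2/3})$ if the requester's utility is also concave in the bonus. Without the leave-one-out restriction, truthful reports give $O(\sqrt T)$. For an even number of forward-looking workers, we show that worst-case regret $R$ and a truthful $\epsilon$-equilibrium require $R(R+\epsilon T)=\Omega(T^{3/2}/\sqrt{\log T})$, even under concave utility. For concave utility, $N\ge4$ and $T^{2/3}\le R\le T^{3/4}$, this tradeoff is tight up to the logarithm.

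## 1 Introduction

Crowdsourced answers often cannot be checked. Output agreement deals with this by paying a worker a bonus when his answer matches those of his peers [von Ahn and Dabbish, 2004]. A larger bonus buys more effort, and the best bonus depends on the distribution of the workers' costs, which the requester rarely knows.

Liu and Chen [2016] proposed to learn this distribution by asking for costs over a sequence of $T$ tasks. Their main safeguard against manipulation is that a worker's reports never enter his own bonus. For their mechanism (`RM_Crowd`) they state regret $O(T^{2/3}\log T)$ at a nearly truthful $O(T^{-2/3})$-equilibrium. Since cost reports are samples from the unknown distribution, one might expect a more careful design of this kind to reach $\sqrt T$.

We show that the safeguard itself prevents this. Bonuses computed from different data differ. Under output agreement, the effort that a bonus buys depends on the accuracy of the worker's peers, and hence on their bonuses. Two bonus levels can each be optimal when paid to everybody, while a mixture of the two loses a constant amount. The estimates must therefore agree with each other, and this is harder than being accurate.

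Our results are listed below. The upper bounds hold for all model parameters. The lower bounds hold for suitable parameters, in which accuracies are close to $1/2$.

- With truthful reports and any $N\ge2$, every leave-one-out mechanism has worst-case regret $\Omega(T^{3/4})$. If the requester's utility is known to be concave, the bound is $\Omega(T^{2/3})$. We match both bounds without logarithmic factors.
- With truthful reports, (`RM_Crowd`) at its recommended tuning has worst-case regret $\tilde\Omega(T^{7/9})$ in our model, even under concave utility. If it uses plug-in estimates, its regret is linear on one fixed instance with non-concave utility.
- For even $N$, we bound the tradeoff between regret and incentives. Even under concave utility, regret $\tilde O(T^{2/3})$ lets some worker gain $\tilde\Omega(T^{-1/6})$ per task by departing from truthful reporting. Reducing this gain to $O(T^{-1/4})$ forces regret $\tilde\Omega(T^{3/4})$. For $N\ge4$ we attain every pair of exponents on the tradeoff between these two points.

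### 1.1 Related work

Dasgupta and Ghosh [2013] and Witkowski et al. [2013] brought costly effort into peer prediction. The learning problem studied here is due to Liu and Chen [2016], and we know of no earlier lower bound for it. Their follow-up [Liu and Chen, 2017] learns from answers alone, with a different payment rule and two separate groups of workers. Its $\tilde O(T^{3/4})$ upper bound comes from exploring a grid of prices. Lower bounds in online contract design, such as that of Ai et al. [2026], concern a principal who observes only outcomes. Ours hold when every cost is observed.

Personalized prices learned from other agents' bids also appear in repeated auctions [Kanoria and Nazerzadeh, 2021]. The idea of making such prices agree by shared random rounding goes back to the consensus estimates of Goldberg and Hartline [2003].

The closest work technically is that of Impagliazzo et al. [2022] on replicable algorithms, which return the same output on independent samples. Deb and Banerjee [2026] give regret lower bounds for bandit algorithms that are required to be replicable. We impose no such requirement, and instead derive one from low regret and the workers' equilibrium. The binary case of Lemma 4.1 then adapts the coin-problem lower bound of Impagliazzo et al. Our randomized mechanism uses the same rounding idea as their work and that of Goldberg and Hartline. The deviation in Theorem 4.5 uses the coupling of Marton [1986].

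*Caveats:* The lower bounds concern mechanisms that learn from cost reports and keep each worker's reports out of his own bonus. They do not cover side payments or learning from past answers. We use exact majority probabilities where Liu and Chen use a Chernoff approximation. Like them, we do not address collusion.

## 2 Problem formulation

### 2.1 Mechanisms

The same $N\ge2$ workers answer one binary task in each of $T$ rounds. In every round, each worker reports a cost in $[0,c_{\max}]$. The requester announces an *offer* $(B_i,\theta_i)\in[0,B_{\max}]\times[0,c_{\max}]$ for each worker $i$, and the workers then choose their effort and answer. Everybody receives a base payment $b$.

A worker whose report is at most $\theta_i$ is paid by *group output agreement* (GA): he receives $B_i$ unless a strict majority of the others disagrees with him. Any other worker receives $B_i$ by a lottery, with the probability he would have had under GA without effort. Setting $\theta_i=c_{\max}$ excludes nobody. For $N=2$, GA is agreement with a single peer.

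**Definition 2.1.** A mechanism is *leave-one-out* if its offer to worker $i$ in round $t$ depends only on $t$, $T$, a random seed $\omega$, and the earlier cost reports of the workers $j\ne i$.

The seed is shared across offers, and the rule may differ from worker to worker.

### 2.2 Agent model

An answer is correct with probability $P_H$ under effort and $P_L$ otherwise, independently across workers. We assume $1/2<P_L<P_H\le1$ and write $\Delta=P_H-P_L$. Costs of effort are private and i.i.d. across workers and rounds. Their cdf $F$ belongs to the class $\mathcal F$ of strictly concave cdfs on $[0,c_{\max}]$ with $F(0)=0$. The workers know $F$, and the requester knows everything except $F$.

Let $q_j$ be the probability that worker $j$ exerts effort. Let $Z_j=1$ if his answer is correct and $Z_j=-1$ otherwise. With $S_{-i}=\sum_{j\ne i}Z_j$, define
$$A_i(q)=E[\operatorname{sgn}S_{-i}],\qquad W_i(q)=P(Z_iS_{-i}\ge0).$$
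Here $W_i\ge1/2$ is the probability of winning the bonus, and $\partial_iW_i=\Delta A_i$. The function $A_i$ is positive and nondecreasing, so no worker gains by reversing his answer. As in Liu and Chen [2016], answers are submitted truthfully.

With truthful cost reports, an effort equilibrium is a solution of
$$q_i=F\big(\min\{\theta_i,\;B_i\Delta A_i(q)\}\big),\qquad i=1,\dots,N.\tag{1}$$
A solution exists by Tarski's theorem. We fix one for each $F$ and each profile of offers; our results do not depend on the choice. Net of the base payment, worker $i$'s expected utility is
$$u_i=B_iW_i(q)-\int_0^{q_i}F^{-1}(z)\,dz .$$

### 2.3 Requester model

Let $M(q)$ be the probability that the majority answer is correct, with ties broken by a fair coin. The requester's expected utility from the offers is
$$U=M(q)-Nb-\sum_iB_iW_i(q).$$
Write $U_D(B)$ for its value when every offer is $(B,c_{\max})$, and let $U^*=\max_BU_D(B)$. The *loss* of a round is $\ell=|U^*-U|$. Following Liu and Chen, the regret is $R(T)=\sum_{t\le T}E[\ell_t]$. Let $\mathcal F_{\rm conc}$ consist of those $F\in\mathcal F$ for which $U_D$ is concave.

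For a scalar $z$, we write $M(z)$, $A(z)$ and $W(z)$ for the values at $q=(z,\dots,z)$. The common bonus $B_{\rm full}=c_{\max}/(\Delta A(1))$ induces full effort, so $U^*$ is attained in $[0,B_{\rm full}]$. The cap $B_{\max}$ is any constant that is at least $B_{\rm full}$.

Throughout, $C$ and $\gamma$ denote large and small positive constants that may change from line to line. They depend only on $N,P_L,P_H,c_{\max}$ and $B_{\max}$.

## 3 Unequal bonuses with known cost distribution

### 3.1 Equilibrium characterization

We first need a quantitative form of uniqueness for the exact GA game. Let $\Phi_B(z)=F(B\Delta A(z))$ and $\kappa=A(0)/A(1)$.

**Lemma 3.1.** *For $F\in\mathcal F$ and $B\ge0$, the map $\Phi_B$ has a unique fixed point $Q(B)$. It is continuous and nondecreasing in $B$, and*
$$|\Phi_B(z)-z|\ge\kappa\,|z-Q(B)|\qquad\text{for all }z\in[0,1].$$
*If nobody is excluded, every solution of (1) satisfies $Q(\min_jB_j)\le q_i\le Q(\max_jB_j)$ for all $i$.*

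### 3.2 Hard instances for the requester

We choose the requester's objective first and then solve for the cost distribution. Put
$$P_L=\frac{1+\eta}2,\qquad P_H=\frac{1+2\eta}2,\qquad H_i(q)=\frac{W_i(q)}{\Delta A_i(q)} .$$
Write $H(z)$ for the value of $H_i$ at $(z,\dots,z)$. For a smooth $g$ on $[0,1]$ with $g(0)=g(1)=0$, define
$$c_g(z)=\frac{M(z)-M(0)-g(z)}{N\,H(z)},\qquad \beta_g(z)=\frac{c_g(z)}{\Delta A(z)} .$$
We write $c_0,\beta_0$ when $g\equiv0$. Set $c_{\max}=c_g(1)$, which does not depend on $g$.

**Lemma 3.2.** *For every $N\ge2$ and every sufficiently small $\eta>0$, there is a $\delta_0>0$ such that the following hold whenever $\|g\|_{C^2}\le\delta_0$.*

1. *The function $F_g=c_g^{-1}$ belongs to $\mathcal F$. Its density lies in $[\gamma,C]$, and $|\beta_g''|<\beta_g'/3$.*
2. *Under $F_g$, the common bonus $\beta_g(z)$ induces effort $z$, and $U_D(\beta_g(z))=M(0)-Nb+g(z)$.*
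3. *For any offers, let $\bar q=\frac1N\sum_iq_i$ and $o_i=B_i-c_g(q_i)/(\Delta A_i(q))$. Then $o_i\ge0$ and*
$$U^*-U\;\ge\;\big(\max g-g(\bar q)\big)+\gamma\sum_i(q_i-\bar q)^2+\frac12\sum_io_i .$$

Thus a concave cost distribution allows an objective of any shape at a small scale. The three terms in part 3 charge the requester for the wrong average effort, for unequal effort, and for overpayment.

We call $(P_L,P_H,c_{\max})$ as in Lemma 3.2 *hard parameters*. For a small constant $\delta$, a small $\tau$, and $|s|\le\tau$, we use two families:
$$g^{\rm I}_s(z)=z(1-z)\Big(s-\delta\big(z-\tfrac12\big)^2\Big),\qquad g^{\rm II}_s(z)=z(1-z)\big(4\tau+s(2z-1)\big).$$
In Family I, the optimal effort jumps from $\{0,1\}$ to $1/2$ as $s$ crosses zero. In Family II the utility is concave, but so flat that the optimum moves by a constant as $s$ goes from $-\tau$ to $\tau$.

## 4 Learning with leave-one-out mechanisms

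We study two settings.

**(P1):** Workers always report their true costs, and choose effort according to (1).

**(P2):** Workers are forward-looking, and may misreport costs in order to change later offers.

### 4.1 Lower bounds for (P1)

The key fact is that leave-one-out statistics cannot both agree with each other and respond quickly to the distribution.

**Lemma 4.1.** *Let $(f_s)_{|s|\le\tau}$ be positive cost densities on $[0,c_{\max}]$, continuously differentiable in $s$, with $|\partial_s\log f_s|\le C_0$. Let the seed select a set of rounds of expected size at most $n$. For each $j$, let $Y_j\in[0,1]$ be a function of the seed and of the costs, in those rounds, of the workers other than $j$. Put*
$$\rho=|E_\tau Y_1-E_{-\tau}Y_1|,\qquad D=\frac1{2\tau}\int_{-\tau}^{\tau}\sum_jE_s(Y_1-Y_j)^2\,ds .$$
*Then $D\ge\rho^2/(4C_0^2Nn\tau^2)$. If $Y_1\in\{0,1\}$, then also $D\ge\rho^2/(8C_0\tau\sqrt{Nn})$.*

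Lemma 3.2 converts this disagreement into lost utility.

**Theorem 4.2.** *Fix $N\ge2$ and hard parameters, and let cost reports be truthful. Every leave-one-out mechanism satisfies*
$$\sup_{F\in\mathcal F}R(T)\ge\gamma T^{3/4},\qquad \sup_{F\in\mathcal F_{\rm conc}}R(T)\ge\gamma T^{2/3}.$$
*More precisely, for each $n\ge1$ there is a prior on $\mathcal F$ with the following property. Any round whose leave-one-out offers use a seed-selected set of earlier rounds, of expected size at most $n$, has expected loss at least $\gamma n^{-1/4}$. There is such a prior on $\mathcal F_{\rm conc}$ with loss at least $\gamma n^{-1/3}$.*

The exponents have a simple explanation. In Family I, a mechanism with loss $r$ per round must switch between the peaks somewhere in a window $|s|=O(r)$. Different workers' estimates of $s$ differ by about $T^{-1/2}$, so they straddle the switching point with probability about $T^{-1/2}/r$. This costs a constant, which forces $r\gtrsim T^{-1/4}$. In Family II the bonus can move gradually, and disagreement costs only $(T^{-1/2}/r)^2$. This forces $r\gtrsim T^{-1/3}$.

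A rule that estimates each bonus at the usual statistical rate does much worse.

**Proposition 4.3.** *Fix $N\ge2$ and hard parameters. There are a single $F^\dagger\in\mathcal F$ and a $\delta_1>0$ with the following property. Suppose that $\tilde B_i$ and $B_i$ are deterministic functions of $n$ truthful reports from each worker $j\ne i$, that $|B_i-\tilde B_i|\le\delta_1$, and that*
$$E\big[U^*-U_D(\tilde B_i)\big]\le K/\sqrt n\qquad\text{for all }F\in\mathcal F .$$
*Then under $F^\dagger$, for all large $n$ and any thresholds, the bonuses $(B_i)$ have expected loss at least a constant $\gamma_K>0$.*

**Remarks:**

1. (`RM_Crowd`) has a parameter $\zeta\in(0,1)$ and explores in $O(T^\zeta\log T)$ rounds in expectation, chosen by independent coins. In the other rounds it estimates an offer for each worker from the exploration data. We read these estimates as leave-one-out, as in the mechanism (`M_Crowd`) to which they refer. With truthful reports, Theorem 4.2 gives worst-case regret $\tilde\Omega(T^{1-\zeta/4})$ on $\mathcal F$ and $\tilde\Omega(T^{1-\zeta/3})$ on $\mathcal F_{\rm conc}$. At the recommended $\zeta=2/3$, the exponents are $5/6$ and $7/9$.
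2. Maximizing utility under the empirical cdf meets the accuracy condition of Proposition 4.3 (see Appendix H). With this estimator and its vanishing bonus perturbation, (`RM_Crowd`) has linear regret under $F^\dagger$.
3. Hence the bound in Lemma 4.5 of Liu and Chen [2016] fails for truthful reports in this model. Their proof bounds the error of each estimate, but not the loss from paying different estimates to different workers. It also uses concavity of $U_D$. By Remark 1, concavity does not restore a uniform bound.
4. Our lottery has the same winning probability as theirs when all admitted workers exert effort. For even $N$ theirs is never cheaper, so Theorem 4.2 and Proposition 4.3 hold for it too (see Appendix B).

### 4.2 Lower bound for (P2)

**Definition 4.4.** Truthful reporting is an *$\epsilon$-BNE* under $F$ if no worker can raise his expected total utility by more than $\epsilon T$ by changing his cost reports and effort, while the others report truthfully and follow (1).

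**Theorem 4.5.** *Fix an even $N$, hard parameters, and $T\ge2$. Suppose that for every $F\in\mathcal F_{\rm conc}$, a leave-one-out mechanism has regret at most $R$ under truthful reporting, and truthful reporting is an $\epsilon$-BNE. Then*
$$R\,(R+\epsilon T)\ge\gamma\,\frac{T^{3/2}}{\sqrt{\log T}} .$$

A worker cannot raise his own bonus, but he can raise those of his peers. They then work harder and agree with him more often. Low regret makes their bonuses sensitive to the data, and $\sqrt T$ false reports in expectation are enough to exploit this. The theorem concerns exactly truthful reporting, whereas the equilibrium of Liu and Chen allows small misreports.

### 4.3 A matching mechanism

For a common bonus $B$ and common effort $z$, let $J(B,z)=M(z)-Nb-NB\,W(z)$. Then $U_D(B)=J(B,Q(B))$.

> **Mechanism 1** (`LOO_Crowd`), with parameter $a\in[1/4,1/3]$.
>
> In round $t$, put $r=t^{-a}$ and exclude nobody. For each worker $i$:
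>
> 1. Let $\hat F_i$ be the pointwise lower median of the empirical cdfs of the $N-1$ other workers' earlier reports. In round 1, use any cdf on $[0,c_{\max}]$.
> 2. For $B\in[0,B_{\rm full}]$, let $\hat Q_i(B)$ be the largest fixed point of $z\mapsto\hat F_i(B\Delta A(z))$. Put $\hat U_i(B)=J(B,\hat Q_i(B))$ and $\hat h_i(B)=B+\hat Q_i(B)$.
> 3. For $\xi>0$, let $\hat B_i(\xi)=\inf\{B:\hat U_i(B)\ge\sup\hat U_i-\xi\}$.
> 4. *Random version:* offer $B_i=\hat B_i(\xi)$, where $\xi$ is uniform on $[r,2r]$ and is the same for all workers.
>
>    *Averaged version:* let $m_i=\frac1r\int_r^{2r}\hat h_i(\hat B_i(\xi))\,d\xi$, and offer $B_i=\inf\{B:\hat h_i(B)\ge m_i\}$.

The mechanism looks for the smallest bonus that is nearly optimal. This bonus is monotone in the tolerance $\xi$, so it is stable for most values of $\xi$. The median limits the influence of any one worker.

**Theorem 4.6.** *For all model parameters, the following hold uniformly in $F\in\mathcal F$.*

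1. *With truthful reports, the random version with $a=1/4$ has $R(T)\le CT^{3/4}$.*
2. *With truthful reports, the averaged version has $R(T)\le CT^{1-a}$ whenever $U_D$ is quasi-concave. At $a=1/3$ this is $CT^{2/3}$.*
3. *If $N\ge4$, truthful reporting is a $CT^{a-1/2}$-BNE of either version.*

Parts 1 and 2 match Theorem 4.2. Parts 2 and 3 give $R(R+\epsilon T)=O(T^{3/2})$, which matches Theorem 4.5 up to $\sqrt{\log T}$.

For comparison, paying everybody $\hat B_1(t^{-1/2})$ has regret $O(\sqrt T)$ under truthful reports, by (9) below. The larger exponents are therefore caused by the leave-one-out restriction.

## 5 Conclusion

Keeping a worker's reports out of his own bonus has a polynomial cost in output agreement. With truthful reports, the optimal worst-case regret becomes $\Theta(T^{3/4})$, or $\Theta(T^{2/3})$ under concave utility. For even $N$, strong incentive guarantees force exponent at least $3/4$ in the concave case too. We leave open the incentive tradeoff for odd $N$, and the smallest $\epsilon$ that is compatible with regret $\tilde O(T^{3/4})$.

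# Appendices

## A Proof for Lemma 3.1

Consider $2k+1$ or $2k+2$ voters of accuracy $p$, with ties broken fairly. The accuracy of their majority has derivative $(2k+1)\binom{2k}k(p(1-p))^k$, which is nonincreasing for $p\ge1/2$. So $A$ is increasing and concave. Extended by $1$, the cdf $F$ is concave on $[0,\infty)$, and hence $\Phi_B$ is concave. Since $F(\kappa x)\ge\kappa F(x)$, we also have $\Phi_B(0)\ge\kappa\Phi_B(z)$ for all $z$.

The case $B=0$ is immediate. For $B>0$, a fixed point $z^*$ exists by continuity, and $z^*>0$ because $\Phi_B(0)>0$. The concave function $\Phi_B(z)-z$ is at least $\kappa z^*$ at $0$ and vanishes at $z^*$. It is therefore at least $\kappa(z^*-z)$ for $z<z^*$, and at most $-\kappa(z-z^*)$ for $z>z^*$. This proves uniqueness and the inequality. Continuity and monotonicity of $Q$ follow from those of $\Phi_B$ in $B$.

Finally, if $z=\max_iq_i$, then (1) gives $z\le\Phi_{\max_jB_j}(z)$, so $z\le Q(\max_jB_j)$. The lower bound is symmetric. ∎

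## B Proof for Lemma 3.2

We have $EZ_j=\eta(1+q_j)$. The expected sign of a sum of the $Z_j$ is a symmetric multilinear polynomial in their means. It has only terms of odd degree, and its linear coefficient is positive. The polynomial $W_i$ has only terms of even degree, and its constant term is positive.

Let $\bar q_{-i}$ be the average of the $q_j$ with $j\ne i$. For a suitable positive multiple $\lambda$ of $\eta$, it follows that as $\eta\to0$,
$$\frac{M(q)-M(0)}\lambda\to\bar q,\qquad \frac{A_i(q)}{A(0)}\to1+\bar q_{-i},\qquad \frac{H_i(q)}{H(0)}\to\frac1{1+\bar q_{-i}} .$$
After cancelling $\eta$, each left side is a rational function of $(\eta,q)$ whose denominator is nonzero at $\eta=0$. So the convergence is uniform on $[0,1]^N$, together with derivatives of every order.

Define $V_g(q)=M(q)-\sum_ic_g(q_i)H_i(q)$. In the same sense, positive multiples of $c_0$ and $\beta_0$ converge to $z(1+z)$ and $z$ respectively, and
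$$\frac{V_0(q)-M(0)}\lambda\to\bar q-\frac1N\sum_i\frac{q_i(1+q_i)}{1+\bar q_{-i}} .$$

On a hyperplane where $\bar q$ is fixed, $1/(1+\bar q_{-i})$ is an increasing convex function of $q_i$ alone. The $i$-th summand therefore has second derivative at least $2/(1+\bar q_{-i})\ge1$. Consequently, for small $\eta$ and $g=0$:

- $c_g'>0$, $c_g''>0$ and $|\beta_g''|<\beta_g'/3$ on $[0,1]$;
- at every point of $[0,1]^N$, the Hessian of $V_g$ is negative definite on $\{d:\sum_id_i=0\}$.

Fix such an $\eta$. By compactness, these strict inequalities hold with uniform margins for $\|g\|_{C^2}\le\delta_0$, if $\delta_0$ is small. Then $c_g$ is a strictly convex increasing bijection from $[0,1]$ to $[0,c_{\max}]$, and part 1 follows.

For part 2, observe that $\Phi_{\beta_g(z)}(z)=z$ and $N\beta_g(z)W(z)=M(z)-M(0)-g(z)$. In particular, $U^*=M(0)-Nb+\max g$.

For part 3, equation (1) gives $c_g(q_i)\le B_i\Delta A_i(q)$, so $o_i\ge0$. Moreover,
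$$U=V_g(q)-Nb-\sum_io_iW_i(q).$$
By symmetry, the gradient of $V_g$ at $(\bar q,\dots,\bar q)$ is parallel to $(1,\dots,1)$. Taylor's theorem now gives
$$V_g(q)\le M(0)+g(\bar q)-\gamma\sum_i(q_i-\bar q)^2 .$$
Together with $W_i\ge1/2$, this proves part 3. ∎

For Remark 4, let $N$ be even. Then $S_{-i}\ne0$, so
$$W_i=\tfrac12\big(1+E[Z_i]\,A_i\big),\tag{2}$$
which increases with the peers' effort. The lottery of Liu and Chen simulates every admitted peer as exerting effort. It thus pays at least as much as ours and leaves (1) unchanged. Since $U\le U^*$ on the hard instances, this can only increase the loss.

## C Facts needed for the lower bounds

Define $y(B)=\beta_0^{-1}(\min\{B,B_{\rm full}\})\in[0,1]$ and $y_i=y(B_i)$. The map $y$ is Lipschitz and does not depend on $g$. Since $\ell$ is bounded, Lemma 3.2(3) gives $|B_i-\beta_g(\bar q)|\le C\sqrt\ell$. Hence
$$(y_i-y_j)^2\le C\ell,\qquad |y_i-\bar q|\le C\sqrt\ell+C\|g\|_\infty .\tag{3}$$
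Below, $\tau\le\tau_0$ for a sufficiently small constant $\tau_0$.

**Scores.** In either family, write $c^s=c_{g_s}$. At $x=c^s(z)$, the density is $f_s(x)=1/(c^s)'(z)$. With $x$ fixed, $\partial_sz=-\partial_sc^s(z)/(c^s)'(z)$, and
$$\partial_s\log f_s(x)=-\frac{\partial_s(c^s)'(z)+(c^s)''(z)\,\partial_sz}{(c^s)'(z)} .$$
This is bounded by a constant $C_0$ that does not depend on $\tau$. So Lemma 4.1 applies to both families.

**Family I.** Choose $\delta$, and then $\tau_0$, so small that $\|g_s\|_{C^2}\le\delta_0$ and the last term of (3) is at most $1/32$. We have $\max g_s\ge0$. At distance more than $1/8$ from $\{0,\frac12,1\}$, the function $g_s$ is below a negative constant if $\tau_0$ is small. So there is a constant $\ell_0>0$ such that:

> **(I.1)** If $\ell\le\ell_0$, then $\bar q$ is within $1/8$ of some $p\in\{0,\frac12,1\}$, and every $y_i$ is within $3/16$ of the same $p$.

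Shrink $\tau_0$ so that $\tau_0\le\ell_0$. If $s=\tau$ and $p\ne\frac12$, then $\max g_s-g_s(\bar q)\ge\frac\tau4-\frac{7\tau}{64}>\frac\tau8$. If $s=-\tau$ and $p=\frac12$, this gap is at least $\frac{15\tau}{64}$. Therefore:

> **(I.2)** If $\ell<\tau/8$, then $p=\frac12$ when $s=\tau$, and $p\ne\frac12$ when $s=-\tau$.

**Family II.** Here $g_s''=-8\tau+s(6-12z)\le-2\tau$ and $|g_s'|\le5\tau$. Write $\beta=\beta_{g_s}$. On $[0,B_{\rm full}]$,
$$U_D''=\frac{g_s''\beta'-g_s'\beta''}{(\beta')^3}<0$$
by Lemma 3.2(1). The left derivative of $U_D$ at $B_{\rm full}$ is $O(\tau)$, and beyond this point $U_D$ is linear with slope $-NW(1)\le-1$. So Family II lies in $\mathcal F_{\rm conc}$.

The function $g_\tau(z)=\tau z(1-z)(3+2z)$ increases on $[0,0.52]$, and $g_\tau(0.56)-g_\tau(0.52)>\tau/200$. Also $g_{-\tau}(z)=g_\tau(1-z)$. Lemma 3.2(3) and Markov's inequality give
$$P_\tau(\bar q\le0.52)\le\frac{200\,E_\tau\ell}\tau,\qquad P_{-\tau}(\bar q\ge0.48)\le\frac{200\,E_{-\tau}\ell}\tau .\tag{4}$$

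## D Proof for Lemma 4.1

Fix $\omega$, and let $n_\omega$ be the number of selected rounds. Let $X_j$ be worker $j$'s costs in these rounds. Write $\mu_\omega(s)$ and $v_\omega(s)$ for the conditional mean and variance of $Y_1$.

For a function $Y$ of independent blocks, the Efron–Stein inequality states that $\operatorname{Var}Y\le\sum_jE\operatorname{Var}(Y\mid X_{-j})$ [Boucheron et al., 2013, Theorem 3.1]. The conditional mean minimizes squared error among functions of $X_{-j}$, and $Y_j$ is such a function. Hence
$$v_\omega(s)\le\sum_jE_s\big[(Y_1-Y_j)^2\mid\omega\big].\tag{5}$$

The derivative $\mu_\omega'(s)$ is the covariance of $Y_1$ with the sum of the $Nn_\omega$ scores $\partial_s\log f_s$. These scores are independent and centered, so
$$|\mu_\omega'(s)|\le C_0\sqrt{Nn_\omega\,v_\omega(s)} .\tag{6}$$
Integrate over $s$, average over $\omega$, and apply Cauchy–Schwarz and (5). This gives $\rho\le2\tau C_0\sqrt{NnD}$, which is the first claim.

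If $Y_1$ is binary, then $v_\omega=\mu_\omega(1-\mu_\omega)$. Let $\Gamma(u)=\int_0^u\sqrt{x(1-x)}\,dx$. On an interval $[u,u']\subseteq[0,1]$, the integrand is at least $\min\{x-u,u'-x\}$. Thus $\Gamma(u')-\Gamma(u)\ge(u'-u)^2/4$.

By (6), $|\frac d{ds}\Gamma(\mu_\omega)|\le C_0\sqrt{Nn_\omega}\,v_\omega$. Therefore
$$|\mu_\omega(\tau)-\mu_\omega(-\tau)|\le2\big(C_0\sqrt{Nn_\omega}\big)^{1/2}\Big(\int_{-\tau}^\tau v_\omega(s)\,ds\Big)^{1/2}.$$
Average over $\omega$, using Cauchy–Schwarz, $E\sqrt{n_\omega}\le\sqrt n$ and (5). We obtain $\rho^2\le8C_0\tau\sqrt{Nn}\,D$. ∎

## E Proof for Theorem 4.2

Let the prior put mass $1/3$ on each of $s=\pm\tau$, and spread the remaining mass uniformly on $[-\tau,\tau]$. Let $L$ be the expected loss of the round under this prior.

**Family I.** Put $Y_i=\mathbf 1\{|y_i-\frac12|<\frac14\}$. By (I.1), all $Y_i$ agree when $\ell\le\ell_0$, so $D\le CL$. Suppose that $L\le\tau/48$. Then (I.2) and Markov's inequality give
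$$P_\tau(Y_1=0)+P_{-\tau}(Y_1=1)\le\frac8\tau\big(E_\tau\ell+E_{-\tau}\ell\big)\le\frac12 .$$
So $\rho\ge1/2$, and the binary case of Lemma 4.1 gives $L\ge\gamma/(\tau\sqrt n)$. In all cases,
$$L\ge\gamma\min\Big\{\tau,\frac1{\tau\sqrt n}\Big\}.$$
Take $\tau=\tau_0n^{-1/4}$.

**Family II.** Put $Y_i=y_i$. By (3), $D\le CL$. If $L/\tau$ and $\tau_0$ are below small enough constants, then (3) and (4) give $E_\tau y_1\ge0.51$ and $E_{-\tau}y_1\le0.49$. Lemma 4.1 therefore gives
$$L\ge\gamma\min\Big\{\tau,\frac1{n\tau^2}\Big\}.$$
Take $\tau=\tau_0n^{-1/3}$.

Each prior depends only on $n$. For the cumulative bounds, take $n=T$ and sum over the rounds. ∎

## F Proof for Proposition 4.3

Let $F^\dagger$ be the member $s=0$ of Family I, and define $Y_i$ as for that family in Appendix E. Choose $\delta_1$ so that changing a bonus by $\delta_1$ changes $y$ by less than $1/16$. Put $\tau=16K/\sqrt n$, which is at most $\tau_0$ for large $n$.

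Under $s=\pm\tau$, Markov's inequality gives $U^*-U_D(\tilde B_1)<\tau/8$ with probability at least $1/2$. Apply (I.1) and (I.2) to the common bonus $\tilde B_1$. This yields
$$P_\tau(Y_1=1)\ge\tfrac12,\qquad P_{-\tau}(Y_1=0)\ge\tfrac12 .$$

Since $|f_{\pm\tau}/f_0-1|\le C\tau$, the likelihood ratio of all the data has second moment at most $(1+C\tau^2)^{Nn}\le C_K$ under $s=0$. Cauchy–Schwarz gives $P_{\pm\tau}(\mathcal E)^2\le C_KP_0(\mathcal E)$ for every event $\mathcal E$.

Under $F^\dagger$, both values of $Y_1$ thus have probability at least $1/(4C_K)$. So the variance of $Y_1$ is bounded below independently of $n$. By (5) and (I.1), this variance is at most $NE_0[\ell]/\ell_0$. ∎

## G Proof for Theorem 4.5

We use Family II and write $B_{\rm av}=\frac1N\sum_jB_j$.

### Step 1: A worker benefits from the average bonus

We construct bounded functions $\varphi$ and $\psi$, independent of $s$ and $\tau$, such that $\psi$ is strictly increasing on $[0,B_{\rm full}]$ and all offers satisfy
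$$u_i=\varphi(B_i)+\psi(B_{\rm av})+O(\ell+\tau).\tag{7}$$

Let
$$p_i(q)=\frac{c_0(q_i)}{\Delta A_i(q)},\qquad v_i(q)=p_i(q)W_i(q)-\int_0^{q_i}c_0(z)\,dz .$$
By Lemma 3.2(3) and $\|g_s\|_\infty=O(\tau)$, we have $B_i=p_i(q)+O(\ell+\tau)$ and $u_i=v_i(q)+O(\ell+\tau)$.

At the point $(z,\dots,z)$, and for any $j\ne i$, define
$$v(z)=v_i,\qquad k(z)=\partial_ip_i-\partial_jp_i,\qquad \chi(z)=\beta_0(z)\,\partial_jW_i .$$
We have $k>0$ on $[0,1]$, because $\partial_ip_i>0\ge\partial_jp_i$. Since $N$ is even, (2) gives $\chi(z)>0$ for $z>0$.

The identity $p_i\,\partial_iW_i=c_0(q_i)$ shows that at this point
$$\partial_iv_i=W\partial_ip_i,\qquad \partial_jv_i=W\partial_jp_i+\chi .$$
Summing over the coordinates gives $v'=W\beta_0'+(N-1)\chi$.

Now take $z=\bar q$ and $d_i=q_i-z$. Then $\sum_{j\ne i}d_j=-d_i$ and $\sum_jd_j^2\le C\ell$. Taylor's theorem gives
$$B_i=\beta_0(z)+k\,d_i+O(\ell+\tau),\qquad u_i=v(z)+(Wk-\chi)\,d_i+O(\ell+\tau).$$
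In particular, $B_{\rm av}=\beta_0(\bar q)+O(\ell+\tau)$.

Define $\varphi$ and $\psi$ on $[0,B_{\rm full}]$ by
$$\varphi(0)=0,\qquad \varphi'(\beta_0(z))=W(z)-\frac{\chi(z)}{k(z)},\qquad \psi(\beta_0(z))=v(z)-\varphi(\beta_0(z)).$$
Extend them to $C^2$ functions on $[0,B_{\max}]$. Expanding both at $\beta_0(\bar q)$ proves (7). Finally,
$$\frac d{dz}\psi(\beta_0(z))=\chi\Big(N-1+\frac{\beta_0'}k\Big)>0\qquad\text{for }z>0 .$$

### Step 2: Low regret makes the average bonus move

Let $G(s)=E_s\sum_t\psi(B_{\rm av}(t))$ under truthful reports. Put $\tau=R/(\gamma_1T)$ for a small constant $\gamma_1$. If $\tau>\tau_0$, then $R\ge\gamma T$ and the theorem holds. So assume $\tau\le\tau_0$.

By (4), under $s=\tau$ we have $\bar q>0.52$ in all but an expected fraction $200\gamma_1$ of the rounds. The same holds for $\bar q<0.48$ under $s=-\tau$. Also $\psi(B_{\rm av})=\psi(\beta_0(\bar q))+O(\ell+\tau)$, and $\psi\circ\beta_0$ is strictly increasing. For small enough $\gamma_1$ and $\tau_0$, we conclude that
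$$G(\tau)-G(-\tau)\ge\gamma T .\tag{8}$$

### Step 3: A deviation with few false reports

Fix $s$ and $i$. Let $\Lambda_i$ be the sum of the scores $\partial_s\log f_s$ of worker $i$'s $T$ costs. By Hoeffding's inequality, there is a $K=C\sqrt{T\log T}$ with $P(|\Lambda_i|>K)\le T^{-3}$. Let $\tilde\Lambda_i$ be $\Lambda_i\mathbf 1\{|\Lambda_i|\le K\}$ minus its mean. Then $|\tilde\Lambda_i|\le2K$ and $E|\Lambda_i-\tilde\Lambda_i|\le CT^{-2}$.

Let $\nu$ have density $1+\tilde\Lambda_i/(2K)$ with respect to the law of the worker's cost sequence. This density lies in $[0,2]$, so the relative entropy of $\nu$ is at most $\log2$.

The worker can produce reports with law $\nu$ online. In each round, he maximally couples his fresh cost with the conditional law of the next report under $\nu$, given his earlier reports. The probability of a false report is the total variation distance between these two laws. By Pinsker's inequality, the chain rule and Cauchy–Schwarz, the expected number of false reports is at most $\sqrt{T(\log2)/2}\le\sqrt T$. The reports are independent of the seed and of the other workers' costs.

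Let $\Pi_i=\sum_tu_i(t)$, regarded through the offers as a function of all reports and the seed. Under the deviation, the current true costs are still i.i.d. and independent of the current offers. A truthful current report would therefore earn $u_i(t)$ in expectation, and a false one changes the round's utility by at most $B_{\max}+c_{\max}$. The equilibrium condition gives
$$\epsilon T\ge E_\nu\Pi_i-E_s\Pi_i-C\sqrt T=\frac{E_s[\Pi_i\tilde\Lambda_i]}{2K}-C\sqrt T .$$
Since $|\Pi_i|\le CT$, it follows that
$$E_s[\Pi_i\Lambda_i]\le CK\big(\epsilon T+\sqrt T\big).$$

### Step 4: Combining the bounds

Because the mechanism is leave-one-out, $B_i(t)$ is independent of $\Lambda_i$. Hence $E_s[\varphi(B_i(t))\Lambda_i]=0$.

Multiply (7) by $\Lambda_i$, take expectations, and sum over $t$ and $i$. The error terms contribute at most $CK(R+\tau T)+C$, by the tail bound on $\Lambda_i$. We obtain
$$G'(s)=\sum_iE_s\Big[\Lambda_i\sum_t\psi(B_{\rm av}(t))\Big]\le CK\big(\epsilon T+\sqrt T+R+\tau T\big).$$
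Here $\tau T=R/\gamma_1$, and $\sqrt T\le CR$ by Theorem 4.2. Integrating over $[-\tau,\tau]$ and using (8) gives
$$\gamma T\le C\,\frac RT\,\sqrt{T\log T}\,(\epsilon T+R),$$
which is the claim. ∎

## H Proof for Theorem 4.6

**Estimation.** Fix a round $t$. Let $\sigma$ be the largest, over workers, of the sup-distance between $F$ and the empirical cdf of that worker's earlier *true* costs. Set $\sigma=1$ when $t=1$. For $n$ samples, this distance exceeds $x$ with probability at most $2e^{-2nx^2}$ [Massart, 1990]. Hence $E\sigma^2\le C/t$.

Suppose that all workers report truthfully, or that $N\ge4$ and all but one do. In either case each median lies between values supplied by truthful workers, so $\|\hat F_i-F\|_\infty\le\sigma$. By Lemma 3.1, every fixed point of $z\mapsto\hat F_i(B\Delta A(z))$ is within $\sigma/\kappa$ of $Q(B)$.

Put $h(B)=B+Q(B)$, which is continuous and strictly increasing. For a suitable $e=C\sigma$, we have on $[0,B_{\rm full}]$
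$$\|\hat U_i-U_D\|_\infty\le e,\qquad \|\hat h_i-h\|_\infty\le e .$$
The same argument applies to a pooled empirical cdf. It shows that a plug-in maximizer based on $n$ rounds is within $O(n^{-1/2})$ of optimal in expectation, as used in Remark 2.

Let $B^\circ(\xi)=\min\{B:U_D(B)\ge U^*-\xi\}$ for $\xi\ge0$. The uniform error bound and the continuity of $U_D$ give
$$U_D(\hat B_i(\xi))\ge U^*-\xi-2e .\tag{9}$$

Assume for now that $2e\le r$. For $\xi\in[r,2r]$,
$$B^\circ(\xi+2e)\le\hat B_i(\xi)\le B^\circ(\xi-2e).\tag{10}$$
The first inequality follows from (9). The second holds because $\hat U_i(B^\circ(\xi-2e))\ge U^*-\xi+e\ge\sup\hat U_i-\xi$.

Let $w(\xi)=h(B^\circ(\xi-2e))-h(B^\circ(\xi+2e))\ge0$. The integral of $w$ telescopes, and $0\le h\le B_{\rm full}+1$ on $[0,B_{\rm full}]$. So
$$\frac1r\int_r^{2r}w(\xi)\,d\xi\le\frac{4e\,(B_{\rm full}+1)}r .\tag{11}$$

We will use the following consequence of Lemma 3.1.

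> **(∗)** If $|h(B_i)-h(B)|\le d$ for all $i$, then $|B_i-B|\le d$ and $|q_i-Q(B)|\le d$ for all $i$. Hence $U$ and every $u_i$ are within $Cd$ of their values under the common bonus $B$.

The constant does not depend on $F$, because $F^{-1}\le c_{\max}$.

**Part 1.** By (10), statement (∗) applies with $B=B^\circ(\xi)$ and $d=w(\xi)$. By (11), the loss averaged over $\xi$ is at most $2r+Ce/r$. This also holds when $2e>r$, since losses are bounded. Therefore
$$E\ell_t\le C\big(t^{-a}+t^{a-1/2}\big).$$
Summing with $a=1/4$ proves part 1.

**Part 2.** Again assume $2e\le r$. Let $m=\frac1r\int_r^{2r}h(B^\circ(\xi))\,d\xi$. By (10) and (11), $|m_i-m|\le Ce/r$. The definition of $B_i$, the continuity of $h$, and $h(0)=0$ give $|h(B_i)-m_i|\le e$. So (∗) applies with $B=h^{-1}(m)$ and $d=Ce/r$.

Because $\hat h_i$ is strictly increasing, $\hat B_i(2r)\le B_i\le\hat B_i(r)$. By quasi-concavity, $I=\{B:U_D(B)\ge U^*-3r\}$ is an interval. By (9) it contains both of these endpoints, and hence every $B_i$.

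Define $B_i'=B_iA_i(q)/A(q_i)$. Equation (1) gives $Q(B_i')=q_i$, so $B_i'A(Q(B_i'))=B_iA_i(q)$. By Lemma 3.1, this number lies between the values of the strictly increasing map $B\mapsto BA(Q(B))$ at $\min_jB_j$ and $\max_jB_j$. Thus $B_i'\in[\min_jB_j,\max_jB_j]\subseteq I$.

Now
$$U-\frac1N\sum_iU_D(B_i')=M(q)-Nb-\sum_iB_i'\,\frac{A(q_i)W_i(q)}{A_i(q)}-\frac1N\sum_iJ(B_i',q_i).$$
The right side is a smooth function of the $N$ pairs $(B_i',q_i)$ that does not involve $F$. It is symmetric in the pairs and vanishes when they are all equal. Its gradient therefore vanishes at those points too. The pairs are within $2d$ of each other in each coordinate, so the right side is $O(d^2)$.

Hence $\ell\le3r+Ce^2/r^2$, and this again extends to $2e>r$. We obtain
$$E\ell_t\le C\big(t^{-a}+t^{2a-1}\big)\le Ct^{-a},$$
since $a\le1/3$. Summing proves part 2.

**Part 3.** Let $N\ge4$, and let worker $i$ report arbitrarily. Nobody is excluded, so his current report does not affect the current round. His current cost is independent of the offers, and his best expected utility given the offers is $u_i$.

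Both applications of (∗) above remain valid under his deviation, and neither used quasi-concavity. The reference bonuses $B^\circ(\xi)$ and $h^{-1}(m)$ do not depend on any report. The error $e$ depends only on true costs and is independent of $\xi$. When $2e>r$, we use the boundedness of utilities.

So, whatever he reports, the expectation of $u_i(t)$ is within $C\,E[e]/r\le Ct^{a-1/2}$ of a number that does not depend on his strategy. His total gain from deviating is therefore at most $CT^{a+1/2}$. ∎
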